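# The optimal margin in the strict subdifferential inclusion for analytic differences of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** At a strict local minimiser of a difference of convex functions, the ε-subdifferential of the second component lies in the interior of that of the first for small ε > 0. For functions analytic near the minimiser, we find the exact asymptotics of the largest margin that any decomposition can give in this inclusion, and construct one decomposition that attains them. Even for polynomials, such a decomposition may have to be nonsmooth. We also exhibit a quartic in two variables for which Valkonen's associated sensitivity bound does not shrink to the minimiser, whatever the decomposition.

**Keywords** Diff-convex · Optimality · Sensitivity · Łojasiewicz exponent

**Mathematics Subject Classification** 90C26 · 90C31 · 90C46

## 1 Introduction

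Let $f=g-h$, where $g$ is a proper closed convex function on $\mathbb R^m$ and $h$ is a finite convex function. Hiriart-Urruty [9] characterised the global minimisers $\hat y$ of $f$ by the inclusions $\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y)$ for all $\varepsilon\ge0$. Their validity for small $\varepsilon$ is sufficient for local optimality by Dür [5], and necessary when $g$ is strongly convex by Bomze and Lemaréchal [2]. Valkonen [14, Corollary 1] proved that $\hat y$ is a strict local minimiser if and only if every decomposition of $f$ satisfies

$$\partial_\varepsilon h(\hat y)\subset\operatorname{int}\partial_\varepsilon g(\hat y)\quad\text{for all small }\varepsilon>0. \tag{SDI}$$

He also used the room left in this inclusion to bound the minimisers of perturbed functions [14, Sect. 6].

In this paper we ask how much room there can be. We measure it by the *margin* $\rho(\varepsilon)$, the largest $r$ such that $\partial_\varepsilon h(\hat y)+B(0,r)\subset\partial_\varepsilon g(\hat y)$. When $f$ is analytic near a strict local minimiser, we show that the supremum of $\rho(\varepsilon)$ over all decompositions is asymptotic to $c\varepsilon^\beta$, and we identify $c$ and $\beta$ in terms of $f$ alone. A single decomposition attains both the exponent and the constant. For quartics, $\beta$ can be exponentially large in $m$, so (SDI) cannot be strengthened to a margin of any fixed order.

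The quantitative criterion of [2] concerns the size of the neighbourhood on which $\hat y$ is optimal, rather than the margin. The choice of a decomposition has been studied for other purposes. Bomze and Locatelli [3] and Ahmadi and Hall [1] construct undominated quadratic and polynomial decompositions, and Pirani [13] optimises smooth decompositions for cutting-plane approximation. Here all decompositions compete. This matters: for some polynomials, no decomposition that is differentiable at $\hat y$ attains the optimal order.

Section 2 fixes notation, and Sect. 3 determines the optimal margin. In Sect. 4 we compare whole star-differences of subdifferentials, for smooth functions of finite type. Section 5 treats the sensitivity bound, and Sect. 6 comments on the scope of the results.

## 2 Definitions

We write $B(0,r)$ for the closed Euclidean ball, $x_\pm:=\max\{\pm x,0\}$, and $C^\circ:=\{y\mid\langle z,y\rangle\le1\text{ for all }z\in C\}$. The letter $v$ always denotes a unit vector. The relation $a\lesssim b$ means $a\le Kb$ for a constant $K$ depending only on $f$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$.

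The following assumption is in force throughout.

**Assumption 1** The function $f:\mathbb R^m\to(-\infty,\infty]$ is a difference of convex functions as in Sect. 1. It has a strict local minimum at $\hat y=0$, with $f(0)=0$, and is $C^\infty$ near $0$. It is of *finite type*: none of the functions $\varphi_v(t):=f(tv)$ vanishes to infinite order at $t=0$.

Finite type is automatic when $f$ is analytic near the strict local minimiser. A *decomposition* is any pair $(g,h)$ as in Sect. 1 with $f=g-h$, normalised by $g(0)=h(0)=0$. Its components need not be smooth.

For a convex function $p$ on $[0,\infty)$ with $p(0)=0$, put

$$[p]_\varepsilon:=\inf_{t>0}\frac{p(t)+\varepsilon}{t}.$$

When $\varepsilon>0$, the support function of $\partial_\varepsilon g(0)$ at $v$ equals $[g(\cdot\,v)]_\varepsilon$; see [10, Chap. XI]. Set

$$\Delta_\varepsilon(v):=[g(\cdot\,v)]_\varepsilon-[h(\cdot\,v)]_\varepsilon .$$

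For $\varepsilon>0$, the star-difference $C_\varepsilon:=\{z\mid z+\partial_\varepsilon h(0)\subset\partial_\varepsilon g(0)\}$ and the margin (where the inclusion holds) are therefore given by

$$C_\varepsilon=\{z\mid\langle z,v\rangle\le\Delta_\varepsilon(v)\text{ for all }v\},\qquad \rho(\varepsilon)=\min_v\Delta_\varepsilon(v). \tag{1}$$

Let $p$ be convex on $\mathbb R^m$ or on $[0,\infty)$, with $p(0)=0$. Its linearisation errors at an interior point $y$ of its domain form the set

$$E_p(y):=\{\langle z,y\rangle-p(y)\mid z\in\partial p(y)\}\subset[0,\infty).$$

For $p\in\{g,h\}$, the map $E_p$ is upper semicontinuous, its values are non-empty compact intervals, and they tend to $\{0\}$ as $y\to0$. This gives an *intermediate value property*: if $E_p$ reaches or exceeds $\varepsilon>0$ along a continuous path from $0$ in the interior of the domain, then it contains $\varepsilon$ at some point of that path. Note also that $E_p(tv)\subset E_{p(\cdot\,v)}(t)$.

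For convex functions on $[0,\infty)$ vanishing at $0$, the definitions give

$$[p]_e=\frac{p(t)+e}{t}\quad\text{if }e\in E_p(t),\qquad\qquad [p+k]_{a+b}\ge[p]_a+[k]_b. \tag{2}$$

Suppose that $p$ and $q$ are two such functions, $p-q=\varphi_v$ on $[0,t]$, and $e\in E_q(t)$. Then

$$[p]_\varepsilon-[q]_\varepsilon\le\frac{f(tv)+\varepsilon-e}{t}\quad\text{for }\varepsilon\ge e, \tag{3}$$

$$f(\lambda tv)\le\lambda f(tv)+(1-\lambda)e\quad\text{for }\lambda\in[0,1]. \tag{4}$$

Inequality (3), a form of [14, Lemma 3], follows from $[q]_\varepsilon\ge[q]_e$ and (2). For (4), combine $p(\lambda t)\le\lambda p(t)$ with the subgradient inequality $q(\lambda t)\ge\lambda q(t)-(1-\lambda)e$.

Lastly, for $y$ near $0$ we define

$$F(y):=\max_{0\le s\le1}f(sy),\qquad Q(y):=\langle y,\nabla^2f(y)y\rangle,\qquad e^\pm(y):=\int_0^1Q(sy)_\pm\,\frac{ds}{s}.$$

## 3 The optimal margin

Our main result is the following.

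**Theorem 1** *Suppose that $f$ is analytic near its strict local minimiser $0$. Then there are a constant $c>0$, a rational number $\beta\ge1/2$, and a decomposition $(\tilde g,\tilde h)$ with margin $\tilde\rho$, such that*

$$\sup_{(g,h)}\rho(\varepsilon)\ \sim\ \tilde\rho(\varepsilon)\ \sim\ c\,\varepsilon^\beta\qquad(\varepsilon\searrow0),$$

*where the supremum is over all decompositions. The exponent $\beta$ is the least $b$ for which*

$$f(y)\ge\kappa\,\|y\|\,F(y)^b\quad\text{near }0,\text{ for some }\kappa>0. \tag{5}$$

(The constant $c$ is determined by (13) below.)

The proof rests on four lemmas, which use only Assumption 1. Lemma 1 collects estimates on $f$. Lemma 2 bounds every decomposition in terms of the least decompositions of the functions $\varphi_v$. These need not fit together into convex functions on $\mathbb R^m$. Lemma 3 repairs this, and Lemma 4 shows that the repair costs asymptotically nothing.

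**Lemma 1** *Let $A(y):=\int_0^1f(sy)\,ds$. There is an integer $n\ge2$ such that, for all small $R>0$, all $y\in B(0,R)$ and $\lambda\in[0,1]$,*

$$\|y\|^n\lesssim F(y)\lesssim\|y\|^2,\qquad\lambda^nF(y)\lesssim F(\lambda y)\lesssim\lambda^2F(y), \tag{6}$$

*and on $B(0,R)$,*

$$A\asymp F\asymp e^+,\qquad |Q|+\|\nabla Q\|^2+\|\nabla A\|^2\lesssim F. \tag{7}$$

*Proof* Let $f_j$ be the homogeneous Taylor term of degree $j$, so that $f_0=f_1=0$. By finite type and compactness, there is $n$ such that $P:=\sum_{j=2}^n|f_j|$ is positive on the unit sphere. Then $P$ satisfies (6) in place of $F$. Moreover,

$$f=\sum_{j=2}^nf_j+O(\|y\|^{n+1}),\qquad Q=\sum_{j=2}^nj(j-1)f_j+O(\|y\|^{n+1}).$$

Hence $A\le F\lesssim P$ and $|Q|\lesssim P$. The equivalence of norms on polynomials of degree at most $n$ gives $\int_0^1|\sum_{j=2}^nf_j(y)s^j|\,ds\gtrsim P(y)$. Since $f\ge0$ near $0$ and the remainder is $o(P(y))$, it follows that $A\gtrsim P$. Thus $A\asymp F\asymp P$, which proves (6).

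For the gradients we use Glaeser's argument [6]. Suppose $u\ge0$ and $\|\nabla^2u\|\le M$ on $B(0,2R)$, and $u(0)=0$. For $y\in B(0,R)$, the point $y':=y-\nabla u(y)/M$ lies in $B(0,2R)$, and

$$0\le u(y')\le u(y)-\|\nabla u(y)\|^2/(2M).$$

Applying this to $A$ and to $KA+Q$, with $K$ large, gives the gradient bounds.

The bound $e^+\lesssim F$ follows from (6) and $|Q|\lesssim F$. For the converse, let $y=tv\ne0$ and choose $s\in(0,t]$ with $\varphi_v(s)=F(y)=F(sv)$. By (6), there is a fixed $\lambda\in(0,1)$ with $\varphi_v(\lambda s)\le\lambda\varphi_v(s)/2$. For $u\le t$ we have $u\varphi_v'(u)-\varphi_v(u)=e^+(uv)-e^-(uv)\le e^+(y)$. Therefore

$$\frac{F(y)}{2s}\le\frac{\varphi_v(s)}s-\frac{\varphi_v(\lambda s)}{\lambda s}=\int_{\lambda s}^s\frac{u\varphi_v'(u)-\varphi_v(u)}{u^2}\,du\le\frac{e^+(y)}{\lambda s}.\qquad\square$$

Fix such an $R$, with $f$ smooth on a neighbourhood of $B(0,R)$ and positive there except at $0$. In the analytic case we also require $f$ to be analytic there. On each ray we use the classical splitting of the second derivative into its positive and negative parts:

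$$g_v(t):=\int_0^{\min\{t,R\}}(t-s)\varphi_v''(s)_+\,ds,\qquad h_v(t):=\int_0^{\min\{t,R\}}(t-s)\varphi_v''(s)_-\,ds.$$

These functions are convex and $C^1$ on $[0,\infty)$, and $g_v-h_v=\varphi_v$ on $[0,R]$. Their linearisation errors at $t<R$ are $e^+(tv)$ and $e^-(tv)$. Define

$$J_a(v):=[g_v]_a-[h_v]_a,\qquad\rho_0(a):=\inf_vJ_a(v).$$

By Lemma 1, for small $a>0$ and every $v$ there is a least $\tau=\tau_v(a)\in(0,R)$ with $e^+(\tau v)=a$. By that lemma and (2), it satisfies

$$F(\tau v)\asymp a,\qquad a^{1/2}\lesssim\tau\lesssim a^{1/n},\qquad J_a(v)\ge f(\tau v)/\tau. \tag{8}$$

In particular, $\rho_0(a)>0$.

**Lemma 2** *For every decomposition, the functions $g(\cdot\,v)-g_v$ and $h(\cdot\,v)-h_v$ are convex on $[0,\infty)$ and agree on $[0,R]$. If $\tau=\tau_v(a)$ and $\varepsilon\in E_g(\tau v)$, then $\varepsilon\ge a$ and $\Delta_\varepsilon(v)\le J_a(v)$.*

*Proof* The second derivative of $h(\cdot\,v)$ is a non-negative measure. On $(0,R)$ it dominates $-\varphi_v''(t)\,dt$, because $g$ is convex. It therefore dominates $h_v''$. The argument for $g$ is symmetric, and the agreement on $[0,R]$ is clear.

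Put $k:=h(\cdot\,v)-h_v$. Since $g(\cdot\,v)=g_v+k$ near $\tau$, we have $b:=\varepsilon-a\in E_k(\tau)$, so $b\ge0$. By (2),

$$[g(\cdot\,v)]_\varepsilon=[g_v]_a+[k]_b,\qquad[h(\cdot\,v)]_\varepsilon\ge[h_v]_a+[k]_b.$$

Subtracting gives the claim. □

**Lemma 3** *There are a decomposition $(\tilde g,\tilde h)$ and $r\in(0,R)$ such that, for every $v$, the function $k:=\tilde h(\cdot\,v)-h_v$ is $C^1$ on $(0,r)$, with*

$$tk'(t)-k(t)\asymp t^{1/2}F(tv). \tag{9}$$

*Proof* On $B(0,R)$ define

$$W(y):=\|y\|^{1/2}A(y),\qquad\psi_\pm:=\tfrac12\left(\sqrt{Q^2+W^2}\pm Q\right)+W,$$

$$p_\pm(y):=\int_0^1(1-s)\,\psi_\pm(sy)\,\frac{ds}{s^2}.$$

Since $\psi_+-\psi_-=Q$, Taylor's formula gives $p_+-p_-=f$. Also,

$$W\le\psi_\pm-Q_\pm\le\tfrac32W. \tag{10}$$

Away from $0$, Lemma 1 gives $\|\nabla W\|\lesssim\sqrt A$ and $\|\nabla^2W\|\lesssim1$. The Hessian of the Euclidean norm of $\mathbb R^2$ at $(Q,W)$ has norm at most $1/W$. Hence

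$$\psi_\pm\lesssim A,\qquad\|\nabla\psi_\pm\|\lesssim\sqrt A,\qquad\|\nabla^2\psi_\pm\|\lesssim1+A/W\lesssim\|y\|^{-1/2}.$$

These bounds allow us to differentiate $p_\pm$ twice under the integral sign when $y\ne0$. Integrating by parts for the last two identities, we get

$$\nabla^2p_\pm(y)=\int_0^1(1-s)\nabla^2\psi_\pm(sy)\,ds,$$

$$\nabla^2p_\pm(y)y=\int_0^1\nabla\psi_\pm(sy)\,ds,\qquad\langle y,\nabla^2p_\pm(y)y\rangle=\psi_\pm(y).$$

Write an arbitrary vector as $u=\alpha y+w$ with $w\perp y$. For a constant $K$, it follows that

$$\begin{aligned}\langle u,\nabla^2p_\pm(y)u\rangle&\ge\alpha^2W(y)-2K|\alpha|\|w\|\sqrt{A(y)}-K\|y\|^{-1/2}\|w\|^2\\&\ge-(K^2+K)\|y\|^{-1/2}\|w\|^2.\end{aligned}$$

The second derivative of $\|\cdot\|$ at $y$ in the direction $u$ is $\|w\|^2/\|y\|$. Thus both functions $p_\pm+\|\cdot\|$ have positive semidefinite Hessians on $B(0,4r)\setminus\{0\}$, for some $r\in(0,R/4)$. They are continuous and minimal at $0$, so they are convex along lines through $0$ as well. Hence they are convex on $B(0,4r)$.

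We extend them by a standard patching argument (compare [8]). Let $h_1:=p_-+\|\cdot\|$. Take any decomposition $(g,h)$, and let $h_2:=h+M(\|\cdot\|^2-4r^2)$. For large $M$ we have $h_2<h_1$ on $B(0,r)$, and $h_2>h_1$ where $3r\le\|y\|\le4r$. Set $\tilde h:=\max\{h_1,h_2\}$ on $B(0,4r)$ and $\tilde h:=h_2$ elsewhere, and let $\tilde g:=f+\tilde h$. Both functions are closed, have convex domains, and are locally convex. They therefore form a decomposition.

As $\tilde h=h_1$ on $B(0,r)$, for $t<r$ we have

$$tk'(t)-k(t)=\int_0^1(\psi_--Q_-)(stv)\,\frac{ds}s.$$

Now (9) follows from (10) and Lemma 1. □

From here on, a tilde marks quantities belonging to this decomposition.

**Lemma 4** *Let $\delta\in(0,1)$. For all small $\varepsilon>0$ and every $v$, there is $a\in[(1-\delta)\varepsilon,\varepsilon]$ with $\tilde\Delta_\varepsilon(v)\ge(1-\delta)J_a(v)$.*

*Proof* Let $k$ be as in Lemma 3, and put $b(s):=sk'(s)-k(s)$. Let $t\in(0,r)$ be the first point at which

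$$\max\{b(t)/\delta,\ e^-(tv)+b(t)\}=\varepsilon.$$

By (6) and (9), such a point exists for small $\varepsilon$, and $t\to0$ uniformly in $v$ as $\varepsilon\searrow0$. Set

$$a:=\varepsilon-b(t)\in[(1-\delta)\varepsilon,\varepsilon],\qquad w:=a-e^-(tv)\ge0,\qquad X:=[g_v]_a-\frac{h_v(t)+a}t.$$

Lemma 2 and (2) give $[\tilde g(\cdot\,v)]_\varepsilon\ge[g_v]_a+(k(t)+b(t))/t$. We also have $[\tilde h(\cdot\,v)]_\varepsilon\le(\tilde h(tv)+\varepsilon)/t$ and $[h_v]_a\ge[h_v]_{a-w}=(h_v(t)+a-w)/t$. Consequently,

$$\tilde\Delta_\varepsilon(v)\ge X,\qquad J_a(v)\le X+w/t. \tag{11}$$

If $w=0$, we are done, since $J_a(v)>0$.

If $w>0$, then $b(t)=\delta\varepsilon$. By Lemma 1 and (9),

$$e^+(\delta tv)\gtrsim\delta^nF(tv)\gtrsim\delta^{n+1}t^{-1/2}\varepsilon.$$

For small $\varepsilon$ this forces $e^+(\delta tv)>a$, so $\tau:=\tau_v(a)\le\delta t$. The derivative of $(h_v(s)+a)/s$ is $(e^-(sv)-a)/s^2$, and $e^-(sv)$ is non-decreasing in $s$. Using (2) at $\tau$, we obtain

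$$X=\frac{f(\tau v)}\tau+\int_\tau^t\frac{a-e^-(sv)}{s^2}\,ds\ge w\left(\frac1\tau-\frac1t\right)\ge\frac{1-\delta}\delta\cdot\frac wt. \tag{12}$$

Together, (11) and (12) give $(1-\delta)J_a(v)\le X\le\tilde\Delta_\varepsilon(v)$. □

We use some standard facts about globally subanalytic sets and maps [4]. This class contains the restrictions of analytic functions to compact balls and is closed under first-order definitions. In such a family of subsets of $\mathbb R$, the number of components is uniformly bounded. Such a family of non-empty sets has a selection in the class. Finally, such a function of one variable is continuous on some interval $(0,a_0)$. If it is positive, it is asymptotic at $0$ to $ca^\beta$, with $c>0$ and $\beta$ rational.

*Proof (Theorem 1)* *The asymptotic law.* The set $\{s\in(0,R)\mid\varphi_v''(s)>0\}$ consists of a bounded number of intervals, whose endpoints are globally subanalytic in $v$. The integrand $(t-s)\varphi_v''(s)$ has the primitive $(t-s)\varphi_v'(s)+\varphi_v(s)$. Hence $g_v(t)$ is globally subanalytic in $(v,t)$, and likewise $h_v(t)$. The same then holds for $J_a(v)$, $\tau_v(a)$ and $\rho_0(a)$. Thus

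$$\rho_0(a)=\inf_v\big([g_v]_a-[h_v]_a\big)\sim c\,a^\beta \tag{13}$$

for some $c>0$ and rational $\beta$.

*The exponent.* For small $y\ne0$, let $a:=e^-(y)+f(y)$. Apply (3) and (4) to $(g_v,h_v)$, where $v=y/\|y\|$. This gives

$$\rho_0(a)\le2f(y)/\|y\|,\qquad F(y)\le a.$$

Both $a$ and $f(y)/\|y\|$ tend to zero with $y$. Hence $\beta>0$, and (5) holds with $b=\beta$. Conversely, if (5) holds for some $b$, then (8) bounds $\rho_0(a)$ below by a positive multiple of $a^b$, so $\beta\le b$. On a fixed ray, both $f(tv)$ and $F(tv)$ have exact order $t^j$ for some $j\ge2$. Thus (5) forces $\beta\ge1-1/j\ge1/2$.

*The bound for all decompositions.* Select $v(a)$ globally subanalytically so that $J_a(v(a))\le(1+a)\rho_0(a)$. The path $y(a):=\tau_{v(a)}(a)\,v(a)$ is continuous on some interval $(0,a_0)$, and tends to $0$ by (8). It does not depend on any decomposition.

Let $\varepsilon\in(0,a_0)$, and let $(g,h)$ be arbitrary. By Lemma 2, $E_g(y(\varepsilon))\subset[\varepsilon,\infty)$. The intermediate value property therefore gives $a\in(0,\varepsilon]$ with $\varepsilon\in E_g(y(a))$. Applying Lemma 2 once more,

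$$\rho(\varepsilon)\le\Delta_\varepsilon(v(a))\le J_a(v(a))\le\sup_{0<a'\le\varepsilon}(1+a')\rho_0(a')\sim c\,\varepsilon^\beta.$$

*Attainment.* Lemma 4 and (13) give $\liminf_{\varepsilon\searrow0}\tilde\rho(\varepsilon)/\varepsilon^\beta\ge(1-\delta)^{1+\beta}c$ for every $\delta\in(0,1)$. Letting $\delta\searrow0$ finishes the proof. □

*Remark 1* Adding $\|y\|$ to both components, as in Lemma 3, leaves every $C_\varepsilon$ unchanged. The quadratic term $\theta\|y\|^2$ added in [14] behaves differently. For $f(y)=y^4$ on $\mathbb R$, it forces $E_h(t)\subset[\theta t^2,\infty)$. Then (3) gives $\rho(\varepsilon)\le(\varepsilon/\theta)^{3/2}$, whereas $\beta=3/4$.

Every polynomial is a difference of convex functions [1], so Theorem 1 applies at each of its strict local minimisers.

**Corollary 1** *If $f$ is a polynomial of degree $d$, then $\beta\le(d-1)^m/2$.*

*Proof* By Gwoździewicz [7], a polynomial of degree $d$ with an isolated zero at $0$ satisfies $|f(y)|\gtrsim\|y\|^{(d-1)^m+1}$ nearby. Combine this with $F(y)\lesssim\|y\|^2$ and (5). □

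Exponential growth in $m$ does occur. We show this with a chain of squares of the kind used for Łojasiewicz exponents in [11].

*Example 1* For $m\ge2$, let

$$f(y):=\sum_{i=1}^{m-1}(y_{i+1}-y_i^2)^2+y_m^4,\qquad q:=2^{m+1},\qquad b:=\frac{q-1}4.$$

We claim that

$$\sup_{(g,h)}\rho(\varepsilon)\sim\big(3\sqrt3\,\varepsilon\big)^{(2^{m+1}-1)/4}.$$

Suppose first that $y\to0$ with

$$s:=|y_1|,\qquad y_i\sim s^{2^{i-1}}\quad(2\le i\le m). \tag{14}$$

The polynomials $t\mapsto f(ty)/s^4$ then converge coefficientwise to $t^2(1-t)^2$. Hence

$$\frac{e^\pm(y)}{s^4}\to\int_0^1t\,(2-12t+12t^2)_\pm\,dt=\frac1{3\sqrt3}. \tag{15}$$

Take $y_i=s^{2^{i-1}}$ for all $i$, so that $f(y)=s^q$. The number $a:=e^-(y)$ takes all small positive values as $s$ varies, and (3) and (15) give $\rho_0(a)\le(1+o(1))(3\sqrt3\,a)^b$.

Conversely, choose $v$ with $J_a(v)\le(1+a)\rho_0(a)$, and put $y:=\tau_v(a)v$. By (8), $f(y)\lesssim\|y\|a^b=o(a)$. Moreover,

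$$a\asymp F(y)\lesssim\sum_{i\ge2}y_i^2+\|y\|^4\lesssim f(y)+\|y\|^4.$$

Thus $a\lesssim\|y\|^4$ and $f(y)\lesssim\|y\|^q$. It follows that $y_{i+1}=y_i^2+O(\|y\|^{2^m})$, which gives $\|y\|\sim|y_1|$ and, by induction, (14). Now (8) and (15) yield

$$(1+a)\rho_0(a)\ge y_m^4/\|y\|\sim s^{q-1}\sim(3\sqrt3\,a)^b.$$

The claim follows from (13) and Theorem 1.

The kink of $\tilde h$ at the minimiser cannot in general be avoided.

*Example 2* Let $f(y):=y_1^2y_2^2+y_1^{2k}+y_2^{2k}$ with $k\ge3$. Here $F=f\gtrsim\|y\|^{2k}$, and this order is attained on the axes. So (5) gives $\beta=1-1/(2k)<1$. In contrast, every decomposition with $h$ differentiable at $0$ satisfies

$$\rho(\varepsilon)\le(16\varepsilon)^{(2k-1)/4}\quad\text{along a sequence }\varepsilon\searrow0. \tag{16}$$

To prove this, subtract a linear function from both components so that $\nabla h(0)=0$. Then $h\ge0$ and $g\ge f$. Let $v_1,v_2$ be the coordinate vectors. By convexity of $g$,

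$$t^4/16\le g(t/2,t/2)\le\tfrac12\big(h(tv_1)+h(tv_2)\big)+t^{2k}.$$

Hence $h(tv_1)+h(tv_2)\ge t^4/16$ for small $t$.

Suppose that $E_h(sv_i)\subset[0,s^4/16]$ for both $i$ and all small $s$. Then $h(sv_i)/s$ tends to $0$ with $s$, and has derivative at most $s^2/16$ almost everywhere. This gives $h(tv_i)\le t^4/48$ for both $i$, a contradiction. So there are arbitrarily small $t$ with some $\varepsilon\in E_h(tv_i)$ satisfying $\varepsilon>t^4/16$. For these, (3) gives $\rho(\varepsilon)\le t^{2k-1}$, which proves (16).

## 4 Comparison of star-differences

The margin records only the largest centred ball in $C_\varepsilon$. The decomposition of Lemma 3 is also optimal in every direction at once, if we compare it with the vectors that remain in the competing star-differences over a range of parameters. Analyticity is not needed for this.

**Theorem 2** *Let $f$ be smooth and of finite type, as in Assumption 1. For every decomposition $(g,h)$, every $\bar\varepsilon>0$ and every $\delta\in(0,1)$,*

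$$(1-\delta)\bigcap_{(1-\delta)\varepsilon\le e<\bar\varepsilon}C_e\ \subset\ \tilde C_\varepsilon\qquad\text{for all small }\varepsilon>0.$$

*Proof* Let $z$ belong to the intersection, and fix $v$. Take $a$ from Lemma 4, and choose $e\in E_g(\tau_v(a)v)$. By Lemma 2, $e\ge a\ge(1-\delta)\varepsilon$. By (8), $e<\bar\varepsilon$ once $\varepsilon$ is small, uniformly in $v$. Hence $z\in C_e$, and Lemmas 2 and 4 give

$$(1-\delta)\langle z,v\rangle\le(1-\delta)\Delta_e(v)\le(1-\delta)J_a(v)\le\tilde\Delta_\varepsilon(v).$$

The claim follows from (1). □

## 5 Sensitivity of minimisers

Suppose that the inclusion in (SDI) holds on $(0,\bar\varepsilon)$, and let $0\le\varepsilon'<\bar\varepsilon$. For $\eta>0$, define

$$S(\eta):=\bigcup_{e\in[0,\varepsilon']}\ \bigcap_{\varepsilon\in[e,\bar\varepsilon)}(\eta+\varepsilon-e)\,C_\varepsilon^\circ.$$

When $0$ is a global minimiser, the estimate of [14, Sect. 6] places approximate minimisers of a perturbed function in $S(\eta)$. There the minimisation is over a region on which $h$ has a linearisation error at most $\varepsilon'$, and $\eta$ bounds the sum of the perturbation and the minimisation tolerance. One would like $S(\eta)$ to shrink to $\{0\}$ as $\eta\searrow0$.

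**Theorem 3**

(i) *If $f$ is analytic near $0$ and $\beta<1$, then, for small $\bar\varepsilon$, the decomposition $(\tilde g,\tilde h)$ satisfies $S(\eta)\subset B(0,4\eta^{1-\beta}/c)$ for all $\eta\in(0,\bar\varepsilon)$.*

(ii) *Let $f(y):=(y_2-y_1^2)^2+y_2^4$. For every decomposition, all admissible $\varepsilon'$ and $\bar\varepsilon$, and every $\eta>0$,*

$$\{0\}\times[0,1/33]\subset S(\eta).$$

The quartic in (ii) is level-bounded, with unique global minimiser $0$. Its level sets $\{f\le\eta\}$ have diameter $O(\eta^{1/8})$ as $\eta\searrow0$. Its minimiser is therefore stable, but $S(\eta)$ does not detect this for any decomposition, even one chosen to depend on $\eta$.

*Proof* (i) Choose $\bar\varepsilon$ so that $\tilde\rho(\varepsilon)\ge c\varepsilon^\beta/2$ on $(0,\bar\varepsilon)$. Given $e$, take $\varepsilon:=\max\{e,\eta\}$. Then $\eta+\varepsilon-e\le2\eta$ and $\tilde C_\varepsilon^\circ\subset B(0,2\eta^{-\beta}/c)$.

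(ii) It is enough to show that

$$z_2\le33\varepsilon\quad\text{for all }\varepsilon\ge0\text{ and }z\in C_\varepsilon, \tag{17}$$

because the segment then lies in the term $e=0$ of the union. Since $\nabla f(0)=0$, the compact sets $\partial g(0)$ and $\partial h(0)$ coincide. Hence $C_0=\{0\}$, which settles the case $\varepsilon=0$.

Let $0<\varepsilon\le1/256$, and put $\gamma(s):=(s,s^2)$. Then $f(\gamma(s))=s^8$ and $f(\gamma(s)/2)\ge s^4/16$. By (4), for $0<|s|\le1/2$, every $e\in E_h(\gamma(s))$ satisfies

$$e\ge s^4/8-s^8\ge s^4/16.$$

Set $s_0:=2\varepsilon^{1/4}\le1/2$. The intermediate value property, applied on each branch of the parabola, gives $s_\pm\in(0,s_0]$ with $\varepsilon\in E_h(\gamma(\pm s_\pm))$. By (1) and (3), $\langle z,\gamma(\pm s_\pm)\rangle\le s_\pm^8$. Dividing by $s_\pm$, we get

$$z_1+s_+z_2\le s_0^6s_+,\qquad-z_1+s_-z_2\le s_0^6s_-.$$

Adding these inequalities yields $z_2\le s_0^6=64\varepsilon^{3/2}\le4\varepsilon$.

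Finally, let $\varepsilon>1/256$ and $v=(0,1)$, so that $f(tv)/t=t+t^3$. Either $\varepsilon\in E_h(tv)$ for some $t\le1/16$, or every element of $E_h(v/16)$ is below $\varepsilon$. In both cases, (1) and (3) give

$$z_2\le16^{-1}+16^{-3}+16\varepsilon\le33\varepsilon.$$

This proves (17). □

## 6 Discussion

Condition (5) explains the small margins in Example 1. A straight segment from the minimiser to a point in a curved valley crosses a ridge of height $F(y)$. By (4), every decomposition must then have a linearisation error of at least that size at $y$. By (3), the margin at that value of $\varepsilon$ is at most the slope $f(y)/\|y\|$ of the valley floor.

The obstruction concerns the comparison of the two subdifferentials at the same $\varepsilon$. The formula of Martínez-Legaz and Seeger [12] for the approximate subdifferential of $g-h$ uses star-differences with unequal parameters, and Theorem 3 does not restrict estimates based on those.

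Smoothness and finite type enter the construction through Lemma 1. We have not determined whether a decomposition with the property in Theorem 2 exists for nonsmooth $f$, or for smooth $f$ that vanishes to infinite order along a line.
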